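# The Optimal Convergence Exponent of Gradient Boosting with Stochastic Ensembles

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gradient boosting with stochastic ensembles (GBSE) reduces $k$-class cost-sensitive learning to binary classification. For its variant GBSE-T, Abe, Zadrozny and Langford proved that $T$ rounds with step size $\alpha$ and edge $\gamma$ multiply the training cost by at most $\exp(-\alpha\gamma T/k)$. For the same algorithm under the same assumption, we prove the bound $(k-1)\exp(-\lambda_k\alpha\gamma T)$, where $\lambda_k=k(k-1)/(k^2-2)\ge 6/7$. The constant $\lambda_k$ is optimal for every $k$. The worst-case number of rounds to reach relative cost $\varepsilon$ is $\Theta(\log(k/\varepsilon)/(\alpha\gamma))$, so the dependence on $k$ drops from linear to logarithmic. We also settle the convergence of GBSE itself: it is guaranteed to converge for every constant step size in $(0,1]$ if and only if $\gamma>1-k/(k^2-1)$.

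**Keywords**

cost-sensitive learning, multi-class classification, boosting, convergence rates, lower bounds

## 1. INTRODUCTION

In many classification tasks some mistakes are far more expensive than others, and there are many labels to choose from. Boosting offers a way to solve such tasks by repeated calls to an ordinary binary learner. How useful this is depends on how the number of calls grows with the number $k$ of labels.

Three lines of work bear on this question. The first minimizes a surrogate loss. It includes AdaBoost.MH [10], the multi-class theory of Mukherjee and Schapire [8], and the cost-sensitive method of Appel et al. [2]. Within this line, Zou and Xu [11] recently removed a polynomial dependence on $k$ from the analysis of factorized AdaBoost.MH. The second line studies asymmetric weak learners. Hatano and Warmuth [6] relate one-sided learners to greedy covering, and Bressan et al. [3, 4] characterize which cost-sensitive and multi-objective guarantees can be boosted. The third line minimizes the expected cost of a randomized ensemble directly. It began with the method GBSE of Abe, Zadrozny and Langford [1], and Lozano and Abe [7] extended the approach to $p$-norm cost functionals.

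The closest result to ours is the main theorem of [1]. It concerns a variant, GBSE-T, and assumes that the binary learner improves on the all-negative hypothesis by a fraction $\gamma$ on the samples that the algorithm creates. With step size $\alpha$, the conclusion is

$$\mathrm{cost}(H_T)\le \exp(-\alpha\gamma T/k)\,\mathrm{cost}(H_0). \tag{1}$$

This guarantee has two limitations. Its exponent vanishes as $k$ grows, and it does not cover GBSE, the method used in the experiments of [1]. The first two lines of work call the learner on different samples, so their bounds do not apply under this assumption. We know of no earlier result that removes either limitation.

In this paper we remove both, with no change to the algorithms or to the weak learning condition.

1. We replace the constant $1/k$ in the exponent by $\lambda_k=k(k-1)/(k^2-2)$, in a bound that is smaller than Eq. 1 for every $k\ge2$ and $T\ge1$ (Theorem 1).
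2. We show that $\lambda_k$ is optimal, and determine the worst-case number of rounds up to an absolute constant (Theorem 3 and Corollary 1).
3. For a one-parameter family containing both GBSE-T and GBSE, we find the exact edge above which convergence is guaranteed for all step sizes (Theorems 2 and 4).

## 2. PRELIMINARIES

This section describes the methods of [1] and the effect of one round on one example.

### 2.1 The methods and the weak learning condition

Let $Y=\{1,\dots,k\}$ with $k\ge2$. A sample $S$ is a finite list of examples $(x,\vec C)$, where $C_y\ge0$ is the cost of predicting $y$. As in [1], costs are normalized so that $\min_yC_y=0$. We write $\hat{\mathrm E}$ for the average over $S$. The empirical cost of a stochastic hypothesis $H$ is

$$\mathrm{cost}(H)=\hat{\mathrm E}\sum_yH(y|x)\,C_y .$$

Figure 1 shows a family of methods indexed by $\theta\in(0,1]$. GBSE is the case $\theta=1$, and GBSE-T is the case $\theta=1/k$. We admit the step size $1$, which [1] excludes.

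> **Input:** a sample $S$, a learner $A$ for importance weighted binary classification, and an integer $T$.
>
> 1. Set $H_0(y|x):=1/k$.
> 2. **For** $t:=1$ to $T$ **do**
>    - (a) For each $(x,\vec C)\in S$ and $y\in Y$, set $w_{x,y}:=\theta\sum_{y'}H_{t-1}(y'|x)C_{y'}-C_y$.
>    - (b) Run $A$ on the pairs $(x,y)$, with labels $I(w_{x,y}\ge0)$ and importances $|w_{x,y}|$, to get $h_t:X\times Y\to\{0,1\}$.
>    - (c) Let $f_t(\cdot|x)$ be uniform on $\{y:h_t(x,y)=1\}$, or equal to $H_{t-1}(\cdot|x)$ if this set is empty.
>    - (d) Choose $\alpha_t\in[0,1]$ and set $H_t:=(1-\alpha_t)H_{t-1}+\alpha_tf_t$.
> 3. Return $H_T$.

**Figure 1: Method GBSE($\theta$)**

**DEFINITION 1** ([1]). *A binary hypothesis has edge $\gamma\in[0,1]$ on a weighted sample if the total importance of the examples it classifies correctly is at least that of the negative examples plus $\gamma$ times that of the positive examples.*

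### 2.2 Notation for a single example

Fix an example $(x,\vec C)$. Let $M=\max_yC_y$ and $\bar c=\frac1k\sum_yC_y$, so that $\bar c\ge M/k$. Let $c\in[0,M]$ be the expected cost of the ensemble on this example before some round. Initially $c=\bar c$.

We call $J=\{y:h_t(x,y)=1\}$ the learner's *answer*. For nonempty $J$, let $\mu=\mu_J$ be the mean of $C_y$ over $J$. For empty $J$, put $\mu=c$. The cost after the round is

$$c'=(1-\alpha_t)c+\alpha_t\mu. \tag{2}$$

With $u_+=\max\{u,0\}$ and $L=\theta(k-1)$, define

$$V(u)=\sum_y(u-C_y)_+,\qquad W(c)=V(\theta c),\qquad s(c,J)=\sum_{y\in J}(\theta c-C_y),\qquad e(c,J)=W(c)-s(c,J).$$

Here $W$ is the positive weight that the example contributes, and $s=|J|(\theta c-\mu)$ is the *score* of the answer. The quantity $e\ge0$ is the learner's weighted error on the example's $k$ pairs. The function $V$ is convex, vanishes at $0$, and has slopes between $1$ and $k-1$ on $[0,M]$. In particular $W(c)\ge\theta c$.

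Subtracting the negative importance from both sides of Definition 1, as in Lemma 1 of [1], shows that $h_t$ has edge $\gamma$ exactly when

$$\hat{\mathrm E}\,s\ge\gamma\,\hat{\mathrm E}\,W,\qquad\text{or equivalently}\qquad\hat{\mathrm E}\,e\le(1-\gamma)\,\hat{\mathrm E}\,W. \tag{3}$$

## 3. THE PERFORMANCE GUARANTEES

The proof of Eq. 1 combines two estimates: the cost falls by at least $\alpha s$, and $W\ge c/k$. Each can be nearly tight, but on different examples. The first is nearly tight when most labels are cheap, and the second when only one is.

To avoid paying for both, we give each example a potential that bounds the total score the learner can still collect from it. Defining a potential by maximizing over the learner's replies is an idea from boost-by-majority [5] and drifting games [9, 8]. Our task is to find such a potential that is convex and close to $W$.

### 3.1 The guarantee for GBSE-T

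Define

$$\lambda_k=\frac{k(k-1)}{k^2-2},\qquad \Phi_k(q)=\frac{(k-1)q}{1+(k-2)q}.$$

The function $\Phi_k$ is increasing, and $\lambda_k\le 1$. Also $\lambda_k\ge6/7$, because $7k(k-1)-6(k^2-2)=(k-3)(k-4)\ge0$.

**THEOREM 1.** *Run GBSE-T with any step sizes $\alpha_t$, and suppose that $h_t$ has edge $\gamma_t$ for each $t$. Let $Q=\prod_{t=1}^T(1-\lambda_k\alpha_t\gamma_t)$. Then*

$$\mathrm{cost}(H_T)\le\Phi_k(Q)\,\mathrm{cost}(H_0)\le(k-1)\exp\Big(-\lambda_k\sum_{t=1}^T\alpha_t\gamma_t\Big)\,\mathrm{cost}(H_0).$$

This theorem says that many classes delay convergence by only $O(\log k/(\alpha\gamma))$ rounds. It improves on Eq. 1 from the first round onward. Indeed, the weighted arithmetic-geometric mean inequality gives

$$\frac1{\Phi_k(Q)}=\frac1{k-1}\cdot\frac1Q+\frac{k-2}{k-1}\ge Q^{-1/(k-1)},$$

and $\lambda_k/(k-1)=k/(k^2-2)>1/k$.

The proof rests on three inequalities for a single answer.

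**LEMMA 1.** *Let $\theta=1/k$. For every $c\in[0,M]$ and every nonempty $J$, with $s=s(c,J)$ and $\mu=\mu_J$:*

- *(a) $s+\theta V(\mu)\le\theta V(c)$;*
- *(b) $s+\theta V(\mu)\le W(c)/\lambda_k$;*
- *(c) $s\le L(c-\mu)$.*

**Proof of Lemma 1**

Write $a=\theta c$ and $n=|J|$, so that $s=n(a-\mu)$. Note that $L<1$.

Suppose first that $\mu\ge a$. Then $s\le a-\mu\le L(a-\mu)$, which implies (c). The bound on the slopes of $V$ gives $\theta V(\mu)\le\theta V(a)+L(\mu-a)$. Hence $s+\theta V(\mu)\le\theta V(a)$, which implies (a) and (b).

Now suppose that $\mu<a$. Since $\mu_Y=\bar c\ge M/k\ge a$, we have $n\le k-1$. Thus $s\le(k-1)(\theta c-\theta\mu)$, which is (c).

For (a), every term $(c-C_y)_+-(\mu-C_y)_+$ is nonnegative and is at least $c-C_y-\mu$. Keeping only the terms with $y\in J$ gives $V(c)-V(\mu)\ge n(c-2\mu)$. Since $2\theta\le1$,

$$\theta V(c)-\theta V(\mu)\ge n(\theta c-\mu)=s.$$

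For (b), let $\sigma=s/V(a)\in(0,1]$. Since $V(a)\ge a$,

$$\frac\mu a=1-\frac{s}{na}\le1-\frac{\sigma}{k-1}.$$

Convexity gives $V(\mu)\le(\mu/a)V(a)$. Therefore

$$\frac{s+\theta V(\mu)}{V(a)}\le\sigma+\frac1k\Big(1-\frac\sigma{k-1}\Big)\le1+\frac{k-2}{k(k-1)}=\frac1{\lambda_k}.$$

**Q.E.D.**

**Proof of Theorem 1**

For each example, define on $[0,M]$

$$\psi(c)=\max_{J\ne\emptyset}\ \big[\,s(c,J)+\theta V(\mu_J)\,\big].$$

This is a maximum of affine functions of $c$, so it is convex. The choice $J=\{y:C_y\le\theta c\}$ and parts (a) and (b) of Lemma 1 give

$$\theta c\le W(c)\le\psi(c)\le\min\{\theta V(c),\ W(c)/\lambda_k\}. \tag{4}$$

For every nonempty answer, Eq. 4 and the definition of $\psi$ give

$$\psi(\mu)\le\theta V(\mu)\le\psi(c)-s.$$

For the empty answer, $\psi(\mu)=\psi(c)-s$ and $s=L(c-\mu)=0$. By Eq. 2, convexity and Lemma 1(c), every answer therefore satisfies

$$\psi(c')\le\psi(c)-\alpha_ts,\qquad Lc'\le Lc-\alpha_ts.$$

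Let $\Psi_t$ be the average potential after round $t$, and let $\rho_t=\lambda_k\alpha_t\gamma_t$. By Eqs. 3 and 4, in round $t$ we have $\alpha_t\hat{\mathrm E}s\ge\rho_t\Psi_{t-1}$. Hence

$$\Psi_t\le(1-\rho_t)\Psi_{t-1},\qquad L\,\mathrm{cost}(H_t)\le L\,\mathrm{cost}(H_{t-1})-\rho_t\Psi_{t-1}. \tag{5}$$

If $Q=0$, then $\Psi_T=0$, and the final cost is zero by Eq. 4. Otherwise put $Q_t=\prod_{j\le t}(1-\rho_j)$. The first inequality of Eq. 5 gives $\Psi_{t-1}\ge Q_{t-1}\Psi_T/Q$. We sum the second inequality over $t$ and use $\sum_t\rho_tQ_{t-1}=1-Q$:

$$\theta(k-1)\big(\mathrm{cost}(H_0)-\mathrm{cost}(H_T)\big)\ge\frac{1-Q}{Q}\,\Psi_T\ge\frac{1-Q}{Q}\,\theta\,\mathrm{cost}(H_T).$$

This rearranges to the first claim. The second follows from $\Phi_k(Q)\le(k-1)Q$. **Q.E.D.**

Eqs. 4 and 5 also give the sample-dependent bound $\mathrm{cost}(H_T)\le Q\,\hat{\mathrm E}\,V(\bar c)$. If each example charges the same amount for all labels but the correct one, then $V(\bar c)=\bar c$, and the factor $k-1$ disappears.

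For the schedule $\alpha_t=1/t$, Theorem 1 bounds the relative cost by $(k-1)T^{-\lambda_k\gamma}$. The argument of [1] gives order $T^{-\gamma/k}$ for this schedule.

### 3.2 The guarantee for GBSE and the whole family

When $L>1$, the learner can earn more score by lowering the cost of one example than it loses by raising the cost of another by the same amount. A positive edge then need not imply progress. The exchange rate that matters turns out to be

$$\Lambda=\max\Big\{1,\ L,\ \frac{L(k+1)}{k(2-\theta)}\Big\}.$$

The third entry exceeds the second exactly when $\theta>1-1/k$. We also put $\eta=\sum_{j=1}^{k-1}1/j$ and, reading $1/0$ as $\infty$,

$$K=\min\Big\{\frac1{1-\theta},\ 1+\eta\Big\}\le2+\ln k.$$

**THEOREM 2.** *Run GBSE($\theta$) with any step sizes. Suppose that every $h_t$ has edge $\gamma$, and that $\delta=1-\Lambda(1-\gamma)$ is positive. Then*

$$\mathrm{cost}(H_T)\le(k-1)\prod_{t=1}^T\Big(1-\frac{\alpha_t\delta}{K}\Big)\,\mathrm{cost}(H_0).$$

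For GBSE we have $\Lambda=k-1/k$, so the condition reads $\gamma>1-k/(k^2-1)$. Section 4.2 shows that the condition $\delta>0$ cannot be weakened for any $\theta$.

We first build a potential that pays for proper subsets with positive score, and then correct it to handle all answers.

**LEMMA 2.** *For each example there is a convex function $\varphi$ on $[0,M]$, with $\varphi(0)=0$ and slopes in $[\theta,L]$, such that*

$$\varphi(c)-\varphi(\mu_J)\ge s(c,J)\qquad\text{whenever }1\le|J|\le k-1\text{ and }\mu_J<\theta c. \tag{6}$$

*One such function satisfies $\varphi\le\eta W$. If $\theta<1$, another satisfies $\varphi\le W/(1-\theta)$.*

**Proof of Lemma 2**

Let $J$ and $c$ be as in Eq. 6, and write $n=|J|$ and $\mu=\mu_J$.

*First function.* Let $m_j$ be the mean of the $j$ smallest costs, so that $m_1=0$. Set

$$\varphi(c)=\sum_{j=1}^{k-1}(\theta c-m_j)_+ .$$

This function is convex and has the required slopes. Since $j(\theta c-m_j)\le W(c)$, it is at most $\eta W$. When the argument moves from $c$ down to $\mu$, no term increases. For $j\le n$ we have $m_j\le\mu<\theta c$, so the $j$-th term decreases by $\theta c-\max\{m_j,\theta\mu\}\ge\theta c-\mu$. This proves Eq. 6.

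*Second function.* Let $N(v)=|\{y:C_y\le v\}|$, so that $V(u)=\int_0^uN(v)\,dv$. Set

$$\varphi(c)=\int_0^{\theta c}\min\Big\{k-1,\ \frac{N(v)}{1-\theta}\Big\}\,dv.$$

The integrand is nondecreasing and lies in $[1,k-1]$, and $\varphi\le W/(1-\theta)$. It remains to prove Eq. 6.

Let $G(v)$ be the fraction of labels in $J$ with cost above $v$, so that $\int_0^\infty G=\mu$. Since $N\ge n(1-G)$ and $k-1\ge n$, the integrand is at least $n[1-(G-\theta)_+/(1-\theta)]$. Thus

$$\varphi(c)-\varphi(\mu)\ge n\Big(\theta c-\theta\mu-\frac{Z}{1-\theta}\Big),\qquad Z=\int_{\theta\mu}^\infty(G(v)-\theta)_+\,dv.$$

It suffices to show that $Z\le(1-\theta)^2\mu$. Let $g=G(\theta\mu)$, and recall that $G$ is nonincreasing. If $g\le\theta$, then $Z=0$. Otherwise $(G-\theta)_+\le(1-\theta/g)G$ on $[\theta\mu,\infty)$, and $\int_{\theta\mu}^\infty G\le\mu-\theta\mu g$. Using $g+1/g\ge2$, we get

$$Z\le\mu(1-\theta/g)(1-\theta g)\le\mu(1-\theta)^2.$$

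**Q.E.D.**

**LEMMA 3.** *Let $\varphi$ be either function of Lemma 2, and put*

$$b=\Big(\theta-\frac{\Lambda(1-\theta)k}{k-1}\Big)_+,\qquad\chi(c)=\varphi(c)+b\,(c-\bar c)_+.$$

*Then, for every $c\in[0,M]$ and every answer $J$,*

$$\chi(c)-\chi(\mu)\ge W(c)-\Lambda\,e(c,J).$$

**Proof of Lemma 3**

We use the following properties of $b$:

$$0\le b\le\theta,\qquad(\theta-b)(1-1/k)\le\Lambda(1-\theta),\qquad L+b(1-1/k)\le\Lambda. \tag{7}$$

The first two are immediate, as is the third when $b=0$. When $b>0$, the left side of the third equals $L(1+1/k)-\Lambda(1-\theta)$, and $L(1+1/k)\le\Lambda(2-\theta)$ by the definition of $\Lambda$.

For $u\in[0,M]$ we have $\bar c\ge u/k$. Eq. 7 therefore gives

$$\theta u\le\chi(u)\le\Lambda u. \tag{8}$$

*Case 1: $J$ is empty.* Here $\mu=c$ and $e=W$, so the claim follows from $\Lambda\ge1$.

*Case 2: $J$ is nonempty and $\mu\ge\theta c$.* Here $-s\ge\mu-\theta c$. By Eq. 8,

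$$\Lambda e-W=(\Lambda-1)W-\Lambda s\ge(\Lambda-1)\theta c+\Lambda(\mu-\theta c)=\Lambda\mu-\theta c\ge\chi(\mu)-\chi(c).$$

*Case 3: $1\le|J|\le k-1$ and $\mu<\theta c$.* By Eq. 6, $\chi(c)-\chi(\mu)\ge s=W-e\ge W-\Lambda e$.

*Case 4: $J=Y$ and $\mu=\bar c<\theta c$.* Remove one label of cost $M$ to get a set $J'$ with mean $\mu'$, score $s'$ and error $e'$. Then

$$\bar c-\mu'=\frac{M-\bar c}{k-1}\ge0,\qquad e=e'+M-\theta c.$$

Eq. 6 applies to $J'$, and $\varphi(\bar c)-\varphi(\mu')\le L(\bar c-\mu')=\theta(M-\bar c)$. Using Eq. 7 and $M-\bar c\le(1-1/k)M$, we obtain

$$\begin{aligned}
\chi(c)-\chi(\bar c)&\ge s'-\theta(M-\bar c)+b(c-\bar c)\\
&=s'-(\theta-b)(M-\bar c)-b(M-c)\\
&\ge s'-\Lambda(1-\theta)M-\Lambda\theta(M-c)\\
&=W-e'-\Lambda(M-\theta c)\ \ge\ W-\Lambda e.
\end{aligned}$$

**Q.E.D.**

**Proof of Theorem 2**

If $K=1+\eta$, take the first function of Lemma 2. Then $\chi\le\eta W+\theta c\le KW$. Otherwise $K=1/(1-\theta)<1+\eta\le k$. This implies $\theta<1-1/k$, and hence $b=0$ because $\Lambda\ge L$. The second function of Lemma 2 then gives $\chi\le KW$.

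The function $\chi$ is convex. By Eq. 2, Lemma 3 and Eq. 3,

$$\hat{\mathrm E}\chi(c')\le\hat{\mathrm E}\chi(c)-\alpha_t\hat{\mathrm E}[W-\Lambda e]\le\hat{\mathrm E}\chi(c)-\alpha_t\delta\,\hat{\mathrm E}W\le\Big(1-\frac{\alpha_t\delta}K\Big)\hat{\mathrm E}\chi(c).$$

Initially $\chi(\bar c)=\varphi(\bar c)\le\theta(k-1)\bar c$, and at all times $\chi(c)\ge\theta c$. The theorem follows. **Q.E.D.**

## 4. WORST-CASE EVALUATION

We now test the guarantees against explicit samples and learners. All instances $x$ in these samples are distinct, so a hypothesis can be specified by its answer to each example. For fixed $k$, $\theta$, $\gamma$ and a constant step size $\alpha\in(0,1]$, let $R(T)$ be the supremum of $\mathrm{cost}(H_T)/\mathrm{cost}(H_0)$ over all samples of positive initial cost and all runs in which every hypothesis has edge $\gamma$.

Some of our learners answer at random and satisfy Eq. 3 in expectation. For fixed $T$ the randomness can be removed. Replace the example by one copy for each possible sequence of answers, and multiply the cost vector of that copy by the probability of the sequence. Since $c$, $W$, $s$ and $e$ scale with the cost vector, their sums over the copies equal the original expectations.

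Two cost vectors recur. For multiples of $\vec C^{\,\mathrm{one}}=(0,1,\dots,1)$ we have $W=\theta c$. For multiples of $\vec C^{\,\mathrm{many}}=(0,\dots,0,1)$ we have $W=Lc$. Table 1 lists the nonempty answers we use for the latter vector.

| Answer | $J$ | $\mu$ | $e$ |
|---|---|---|---|
| *down* | $\{1,\dots,k-1\}$ | $0$ | $0$ |
| *up* | $\{k\}$ | $1$ | $1+(L-\theta)c$ |
| *all* | $Y$ | $1/k$ | $1-\theta c$ |

**Table 1: Three answers for the cost vector $(0,\dots,0,1)$.**

### 4.1 Optimality of the guarantee for GBSE-T

**THEOREM 3.** *Let $k\ge2$.*

- *(a) For GBSE-T and every $\lambda>\lambda_k$, there are $\alpha,\gamma\in(0,1)$ such that $R(T)\exp(\lambda\alpha\gamma T)\to\infty$ as $T\to\infty$.*
- *(b) For all $\theta,\alpha\in(0,1]$, $\gamma\in(0,1)$ and $T\ge1$,*

$$R(T)\ge\Phi_k\big((1-\gamma)(1-\alpha\gamma)^{T-1}\big).$$

Part (a) shows that $\lambda_k$ cannot be increased, even if the factor in front may depend arbitrarily on $k$, $\alpha$ and $\gamma$. Part (b) shows that the initial delay described by $\Phi_k$ does occur.

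**Proof**

(a) Let $0<p<\alpha<1$, and put

$$\omega=\frac{k-2}{k(k-1)},\qquad g=\frac{p(1-\alpha+\alpha\omega)}{\alpha-p}.$$

Consider the cost vector $\vec C^*=(0,1,\dots,1,k^2-k+2)$, which has $k-2$ ones. Its mean is $k$, so initially $\theta c=W=1$. The answer $\{1,\dots,k-1\}$ has score $1$ and changes $\theta c$ to $1-\alpha+\alpha\omega\le1$. As long as $\theta c\le1$, we have $W=\theta c$, and the answer $\{1\}$ has score $W$ and multiplies $W$ by $1-\alpha$.

The sample consists of examples $0,\dots,T+1$:

- Example $0$ is the multiple of $\vec C^{\,\mathrm{one}}$ with initial positive weight $g$.
- For $1\le i\le T$, example $i$ has cost vector $p(1-p)^{i-1}\vec C^*$.
- Example $T+1$ has cost vector $(1-p)^T\vec C^*$.

In round $t$, the learner answers $\{1\}$ for $i<t$, answers $\{1,\dots,k-1\}$ for $i=t$, and gives the empty answer for $i>t$.

Before round $t$, the examples $i\ge t$ have total positive weight $(1-p)^{t-1}$. The examples $i<t$ have total positive weight $g(1-p)^{t-1}$. This follows by induction from

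$$(1-\alpha)g+p(1-\alpha+\alpha\omega)=(1-p)g.$$

The total score in round $t$ is $(g+p)(1-p)^{t-1}$. Every hypothesis thus has edge $\gamma=(g+p)/(g+1)$. The initial total cost is $k(1+g)$, and example $T+1$ keeps its cost $k(1-p)^T$. Hence $R(T)\ge(1-p)^T/(1+g)$.

As $p\to0$, we have $\gamma/p\to(1+\alpha\omega)/\alpha$, and so

$$\frac{-\ln(1-p)}{\alpha\gamma}\to\frac1{1+\alpha\omega}.$$

Since $1/(1+\omega)=\lambda_k<\lambda$, we can take $\alpha$ near $1$ and then $p$ small enough that $-\ln(1-p)<\lambda\alpha\gamma$. This proves (a).

(b) Put $r=1-\alpha\gamma$ and $q=(1-\gamma)r^{T-1}$. Take a multiple of $\vec C^{\,\mathrm{many}}$ with initial positive weight $1-q$, and a multiple of $\vec C^{\,\mathrm{one}}$ with initial positive weight $q$. The second example always receives the empty answer. In round $t$, independently of the past, the first receives *down* with probability

$$p_t=\frac{\gamma r^{t-1}}{r^{t-1}-q},$$

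and the empty answer otherwise. We have $p_t\le1$ because $q\le(1-\gamma)r^{t-1}$.

Suppose the expected total positive weight before round $t$ is $r^{t-1}$, as it is for $t=1$. Then the expected score is $\gamma r^{t-1}$, so Eq. 3 holds. The expected weight falls by $\alpha$ times this score, to $r^t$, which completes the induction. The cost of the second example never changes, so

$$R(T)\ge\frac{q/\theta}{q/\theta+(1-q)/L}=\Phi_k(q).$$

**Q.E.D.**

**COROLLARY 1.** *For GBSE-T with $0<\gamma\le1/2$ and $0<\varepsilon\le1/4$, let $T^*$ be the least $T$ with $R(T)\le\varepsilon$. Put $\ell=\ln\big(1+(k-1)(1/\varepsilon-1)\big)$. Then*

$$\frac{\ell-\ln2}{-\ln(1-\alpha\gamma)}\le T^*\le\Big\lceil\frac{\ell}{\lambda_k\alpha\gamma}\Big\rceil.$$

*In particular $T^*=\Theta(\log(k/\varepsilon)/(\alpha\gamma))$, with absolute constants.*

**Proof**

The inequality $\Phi_k(q)\le\varepsilon$ is equivalent to $q\le\exp(-\ell)$. The two bounds now follow from Theorem 3(b) and Theorem 1. For the last claim, note that $\ell\ge\ln4$, that $\ell=\Theta(\log(k/\varepsilon))$, and that $-\ln(1-\alpha\gamma)\le2\alpha\gamma$. **Q.E.D.**

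### 4.2 Optimality of the threshold

**THEOREM 4.** *Let $k\ge2$ and $\theta\in(0,1]$.*

- *(a) If $0<\gamma\le1-1/\Lambda$ and $\alpha=1$, there is an infinite run with edge $\gamma$, on at most four examples, whose cost stays bounded away from zero. If $\gamma<1-1/\Lambda$, the same holds for every $\alpha$ sufficiently close to $1$.*
- *(b) If $0<\gamma<1-1/L$, there are a sample and a learner with edge $\gamma$ for which the cost stays bounded away from zero, however the step sizes are chosen.*
- *(c) If $\Lambda=L$ and $\delta=1-\Lambda(1-\gamma)$ lies in $(0,1)$, then $R(T)\ge\frac{\delta}{\delta+\theta}(1-\alpha\delta)^T$.*

By Theorem 2 and part (a), an edge $\gamma>0$ guarantees convergence for every constant step size in $(0,1]$ if and only if $\gamma>1-1/\Lambda$. For $\theta\le1-1/k$, part (b) shows that this threshold does not depend on the step size. In the same range, part (c) and Theorem 3(b) show that the per-round decrease in Theorem 2 is optimal up to the factor $K\le1/(1-\theta)$.

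**Proof**

(a) Here $\Lambda>1$. If $\Lambda=L$, use the cycle of answers (*up*, *down*). Otherwise use the cycle (*up*, *all*, *down*). Take one example with cost vector $\vec C^{\,\mathrm{many}}$ for each starting position in the cycle, and answer each example cyclically.

By Eq. 2, a full cycle acts on $c\in[0,1]$ as an affine contraction. It therefore has a unique periodic orbit, which depends continuously on $\alpha$. Call $(1-\gamma)W-e$ the *slack* of an example. Eq. 3 says that the total slack is nonnegative.

If all examples were on the periodic orbit, their total slack would be the same in every round. For $\alpha=1$, the costs just before the successive answers are $(0,1)$ for the first cycle and $(0,1,1/k)$ for the second. By Table 1, the totals $(\sum W,\sum e)$ are

$$(L,\ 1)\qquad\text{and}\qquad\big(L(1+1/k),\ 2-\theta\big),$$

respectively. In both cases $\sum W=\Lambda\sum e$, so the total periodic slack is nonnegative. If $\gamma<1-1/\Lambda$ it is positive, and it remains positive for $\alpha$ near $1$.

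Before round $t$, each actual cost is within $(1-\alpha)^{t-1}$ of its periodic value, where $0^0=1$. For each answer in Table 1, the slack is affine in $c$, with slope at most $k$ in absolute value. The actual total slack is thus at least $-3k(1-\alpha)^{t-1}$.

Add one example with cost vector $B\vec C^{\,\mathrm{many}}$, where $B=3k^2/((1-\gamma)L)$, and always answer *down* on it. Its slack in round $t$ is $3k(1-\alpha)^{t-1}$, so every hypothesis now has edge $\gamma$. After each round, the example that received *up* has cost at least $\alpha$.

(b) Take $m\ge k$ examples with cost vector $\vec C^{\,\mathrm{many}}$, where $1/m+1/L\le1-\gamma$. In each round, answer *up* on one example of least current cost and *down* on the rest. The total cost $z$ starts at $m/k\ge1$ and changes to $(1-\alpha_t)z+\alpha_t$, so it never falls below $1$. The total positive weight is $Lz$, and the total error is at most

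$$1+Lz/m\le(1/L+1/m)Lz\le(1-\gamma)Lz.$$

(c) Take one example with cost vector $\vec C^{\,\mathrm{many}}$, and let $z_t$ be its expected cost after round $t$. Put $\beta=L-\theta\ge0$ and $r=1-\alpha\delta$. In round $t$, write $z=z_{t-1}$. Independently of the past, answer *up* with probability $(1-\delta)z/(1+\beta z)$, and *down* otherwise.

The expected error is $(1-\delta)z=(1-\gamma)Lz$, so Eq. 3 holds. Moreover

$$z_t=z\,\frac{r+(1-\alpha)\beta z}{1+\beta z}\ge\frac{rz}{1+\alpha\beta z},$$

where the inequality follows by cross-multiplying and using $\alpha r+1-\alpha\ge r$. Hence $r^t/z_t\le r^{t-1}/z_{t-1}+\alpha\beta r^{t-1}$. Summing from $z_0=1/k$ gives

$$r^T/z_T\le k+\beta/\delta\le k(1+\theta/\delta),$$

which is the claim. **Q.E.D.**

These samples have many labels of cost zero. For GBSE, failure also occurs with the ordinary classification error.

**PROPOSITION 1.** *For every $k\ge3$, there are a sample with zero-one costs and unique correct labels, and a learner with edge $1/6$, such that GBSE has $\mathrm{cost}(H_t)=1-1/k$ for all $t$, however the step sizes are chosen.*

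**Proof**

Take $k$ examples with cost vector $\vec C^{\,\mathrm{one}}$. Let $a_i$ be the probability that the ensemble gives to the correct label of example $i$. Initially $\sum_ia_i=1$.

Put $n=\lceil k/2\rceil$. On the $n$ examples with the smallest $a_i$, answer with the correct label and $n-1$ wrong labels. On the others, answer with one wrong label. The probabilities that $f_t$ gives to the correct labels also sum to $1$, so $\sum_ia_i=1$ in every round. The cost therefore stays at $1-1/k$, and the total positive weight stays at $k-1$.

The score is $1-na_i$ on each of the $n$ chosen examples, and $-a_i$ on the others. The chosen $a_i$ sum to at most $n/k$, so the total score is at least $(n-1)(1-n/k)$. Dividing by $k-1$ gives $(k-1)/(4k)$ for odd $k$, and $(k-2)/(4(k-1))$ for even $k$. In either case this is at least $1/6$. **Q.E.D.**

## 5. DISCUSSION

The factor $1/k$ in the weights of GBSE-T was introduced in [1] to obtain a performance guarantee. Our results show that scaling of this order is necessary: for $k\ge3$, the method GBSE($\theta$) boosts every positive edge exactly when $\theta\le1/(k-1)$. The factor $1/k$ in the exponent, on the other hand, came from the analysis.

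The failure of GBSE is caused by spreading a full step over the answer, whatever its size. Suppose instead that each selected label receives mass $1/k$ in $f_t$, and the remaining mass follows $H_{t-1}$. Then $c'=c-\alpha s/k$ and $W\ge c$, so Eq. 1 holds for the weights of GBSE at every edge.

Our lower bounds concern the methods of Figure 1, and a different reduction with an assumption on different samples can avoid the $\log k$ delay. For instance, if Definition 1 is assumed for every weighting, very large negative importances force one-sided hypotheses, and greedy covering applies [6]. Theorem 1 needs the condition only on the $T$ samples that GBSE-T creates. Like Eq. 1, it bounds the empirical cost.

Two questions remain open. The constant $\lambda_k$ is the best one valid for all $\alpha$ and $\gamma$, but we have not determined the exact exponent for each fixed pair. We also do not know whether the logarithmic factor $K$ in Theorem 2 is needed when $\theta$ is close to $1$.
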